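# Limit laws for operator norm errors of banded covariance matrix estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting distribution of the operator norm error of banded and tapered covariance matrix estimates for stationary time series. For sample size $T$ and bandwidth $B$, Xiao and Wu (2012) bounded the random part of this error by a multiple of $\sqrt{B\log B/T}$, assuming more than four moments and polynomially decaying dependence. We prove a Gumbel law with explicit norming under four moments and logarithmic decay, for every $B\to\infty$ with $B(\log B)^3=o(T)$. The exponent $3$ cannot be lowered. The exact first order constant is obtained without any rate of decay. We also give asymptotically exact confidence balls, and Gaussian approximations for the total error and for the largest eigenvalue of the estimate. The main tools are a maximal inequality of Efron–Stein type and an approximation of each observation by its most influential innovations.

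## 1. Introduction

Salem and Zygmund (1954) showed that a trigonometric polynomial of order $B$ with random signs as coefficients has a maximum of order $\sqrt{B\log B}$. The norm of a large Toeplitz matrix is governed by the maximum of the Fourier series of its entries [Grenander and Szegő (1958)]. Together these facts suggest how accurately the covariance matrix of a time series can be estimated. We show that the analogy extends to the limiting distribution.

Let $(X_t)$ be a centered stationary process with autocovariances $\gamma_k$. Prediction and efficient linear estimation require the matrix $\Sigma_T=(\gamma_{s-t})_{1\le s,t\le T}$. Given a kernel $K$ and an integer bandwidth $B=B_T$, its tapered estimate is
$$
\hat\Sigma_{T,B}=\big[K((s-t)/B)\,\hat\gamma_{s-t}\big]_{1\le s,t\le T},\qquad \hat\gamma_k=\frac1T\sum_{t=|k|+1}^TX_{t-|k|}X_t .
$$
The rectangular kernel gives the banded estimate. Write $\lambda(\cdot)$ for the operator norm and
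$$D_T=\lambda(\hat\Sigma_{T,B}-\mathbb E\hat\Sigma_{T,B}).$$

Consistency was established by Wu and Pourahmadi (2009) and McMurry and Politis (2010). Xiao and Wu (2012, Theorem 4) proved that, with probability tending to one,
$$
\lambda(\hat\Sigma_{T,B}-\Sigma_T)\le 12(p+4)e^{p/4}\Theta^2\sqrt{B\log B/T}+b_T. \tag{1}
$$
Here $\Theta$ is the dependence measure defined in Section 2, and
$$b_T=2\sum_{k=1}^{T-1}[1-K(k/B)]|\gamma_k|+\frac2T\sum_{k=1}^Bk|\gamma_k|$$
bounds the bias. They assume $p>4$ moments, tail sums of $\mathcal L^p$ dependence measures of order $m^{-\alpha}$, and $B=O(T^\gamma)$ with $\gamma<\min(1,\alpha p/2)$ and $(1-2\alpha)\gamma<1-4/p$. They close by asking for the asymptotic distribution of the largest eigenvalue of the estimate. Later work gave minimax rates for Gaussian data [Cai, Ren and Zhou (2013)], moment bounds [Wu and Zaffaroni (2018)] and high-dimensional extensions [Zhang and Wu (2021)]. For the operator norm, these results give orders of magnitude.

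The closest distributional results concern spectral density estimates. For linear processes, Woodroofe and Van Ness (1967) found the first order constant of the maximal relative error, and a Gumbel law for its maximum over the grid $\pi j/B$. Liu and Wu (2010) extended the grid result to nonlinear processes with polynomial or geometric decay of dependence, for $B$ between two powers of $T$. Supremum-type functionals were also studied by Rudzkis (1993). Kreiss, Leucht and Paparoditis (2024) obtained a Gaussian approximation over all Fourier frequencies, assuming more than $16$ moments, polynomial decay and a polynomial bandwidth. The sharp Gaussian approximations for maxima of Jirak, Peer and Wu (2026) require moments of order at least $\log T$. The operator norm involves the absolute error at all frequencies, and its centering differs from that of the grid maximum even for white noise.

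Our main result, Theorem 3, is the limit law
$$
\frac{T D_T^2}{2\kappa\bar g^2B}-v_T\Rightarrow\mathcal G .
$$
Here $\bar g$ is $2\pi$ times the maximum of the spectral density, $\kappa=\int K^2$, the centering $v_T\sim\log B$ is explicit, and $\mathcal G$ has distribution function $\exp(-e^{-x})$. The kernel must have bounded variation. The conditions on moments, dependence and bandwidth are each weaker than those for (1). The spectral density may vanish, and its set of maximizers is arbitrary.

Section 2 introduces the framework and finds the best constant in (1). Section 3 contains the distributional results. Section 4 gives moment inequalities, and Section 5 a Gaussian approximation for quadratic forms. Section 6 treats maxima of random trigonometric polynomials, and Section 7 concludes.

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\mathbb E_0X=X-\mathbb EX$. The $\ell^p$ norm of a vector is $|x|_p$, the Frobenius norm of a matrix is $|A|_F$, and $\|h\|_\infty=\sup_{[0,\pi]}|h|$. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they may depend on the kernel and the process. Throughout,
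$$\ell=\log B,\qquad n=T/B .$$

## 2. Exact size of operator norm errors

Let $X_t=\varphi(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d. innovations $\varepsilon_t$, and let $(\varepsilon_t')$ be an independent copy of $(\varepsilon_t)$. For a function $F$ of the innovations, let $F^{(i)}$ be obtained by replacing $\varepsilon_i$ with $\varepsilon_i'$, and put $\Delta_iF=F-F^{(i)}$. The physical dependence measures of Wu (2005), of order four, are
$$
\delta(j)=\|\Delta_0X_j\|_4,\qquad \Theta(m)=\sum_{j\ge m}\delta(j),\qquad \Theta=\Theta(0).
$$
We always assume that $\mathbb EX_t=0$, $0<\mathbb EX_t^4<\infty$ and $\Theta<\infty$.

Let $\mathcal P_0=\mathbb E(\cdot\mid\varepsilon_i,i\le0)-\mathbb E(\cdot\mid\varepsilon_i,i<0)$. Then $\|\mathcal P_0X_j\|_4\le\delta(j)$ and $\gamma_k=\sum_j\mathbb E(\mathcal P_0X_j\,\mathcal P_0X_{j+k})$. Hence
$$
g(\theta):=\sum_k\gamma_ke^{\mathrm ik\theta}=\Big\|\sum_je^{\mathrm ij\theta}\mathcal P_0X_j\Big\|_2^2\le\Theta^2,\qquad \sum_{k\ge m}|\gamma_k|\le\Theta\,\Theta(m). \tag{2}
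$$
The spectral density is $g/(2\pi)$. Put $\bar g=\max g$.

The kernel is even, has bounded variation and vanishes outside $[-1,1]$. We assume $K(0)=1$, $|K|\le1$ and $\kappa=\int K^2>0$. Set
$$
\rho=\Big(\frac1\kappa\int x^2K(x)^2dx\Big)^{1/2},\qquad a_k=K(k/B),\qquad \hat g(\theta)=\sum_{|k|\le B}a_k\hat\gamma_k\cos k\theta .
$$

We need a two-sided form of the classical relation between Toeplitz matrices and their symbols. The test vector in the proof is that of the Fejér–Korovkin kernel.

**Lemma 1.** *Let $h=h_1+h_2$, where $h_1$ is a real cosine polynomial of order $B$, and $h_2$ is real and even with absolutely summable Fourier coefficients $c_k$. Let $\Gamma$ be the $T\times T$ Toeplitz matrix of the Fourier coefficients of $h$. Then both $\max h-\lambda_{\max}(\Gamma)$ and $\|h\|_\infty-\lambda(\Gamma)$ lie between $0$ and*
$$
Cn^{-2}\|h_1\|_\infty+C\sum_k\min(1,k^2/T^2)|c_k| .
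$$

*Proof.* We have $x^*\Gamma x=(2\pi)^{-1}\int_{-\pi}^\pi h(\omega)|\sum_tx_te^{-\mathrm it\omega}|^2d\omega$, so both differences are nonnegative. Take $x_t=v_te^{\mathrm it\theta}$, where $v$ is the unit vector proportional to $\sin(\pi t/(T+1))$. Then $x^*\Gamma x=\int h(\theta+\omega)\mu(d\omega)$ for a symmetric probability measure $\mu$ on $[-\pi,\pi]$ with
$$\int\cos\omega\,d\mu=\sum_tv_tv_{t+1}=\cos\frac{\pi}{T+1}.$$
Thus $\int\omega^2d\mu\le CT^{-2}$. Averaging over $\mu$ changes $h_1$ by at most $CT^{-2}\|h_1''\|_\infty\le Cn^{-2}\|h_1\|_\infty$, by Bernstein's inequality. It changes $e^{\mathrm ik\theta}$ by at most $C\min(1,k^2/T^2)$. Now choose $\theta$ to maximize $h$ or $|h|$. ∎

Define
$$
Z_T=\sqrt n\,(\hat g-\mathbb E\hat g),\qquad \xi_T(\theta)=\frac2{\sqrt B}\sum_{k=1}^Ba_k\zeta_k\cos k\theta ,
$$
where the $\zeta_k$ are i.i.d. standard normal. By Lemma 1,
$$
\sqrt n\,D_T=(1+O(n^{-2}))\,\|Z_T\|_\infty. \tag{3}
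$$

We shall compare $Z_T$ with $g\xi_T$ in the following sense. A *band* $\mathcal H$ consists of the functions $z$ on $[0,\pi]$ with $h_-\le z\le h_+$, where $h_\pm$ are arbitrary nonrandom functions, possibly infinite. Let $\mathcal H^e$ be the band with limits $h_--e$ and $h_++e$. Random functions $U_T$ and $V_T$ are *close at scale $e_T$* if, for each $c>0$,
$$
\sup_{\mathcal H}\big[P(U_T\in\mathcal H)-P(V_T\in\mathcal H^{ce_T})\big]\to0,
$$
and the same holds with $U_T$ and $V_T$ exchanged. This relation is transitive and depends only on the two laws. It holds whenever $\|U_T-V_T\|_\infty=o_P(e_T)$.

**Theorem 2.** *Let $B\to\infty$, and assume that*
$$
\text{either}\quad B\ell^3=O(T),\qquad\text{or}\quad B\ell=o(T)\ \text{ and }\ \Theta(m)=O((\log m)^{-1/3}). \tag{4}
$$
*Then $D_T/\sqrt{B\log B/T}\to\bar g\sqrt{2\kappa}$ in probability. In particular,*
$$
\lambda(\hat\Sigma_{T,B}-\Sigma_T)\le\big(\bar g\sqrt{2\kappa}+o_P(1)\big)\sqrt{B\log B/T}+b_T .
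$$

*Proof.* By Lemma 10 in Section 6, $\|h\xi_T\|_\infty/\sqrt{2\kappa\ell}\to1$ in probability for every Lipschitz $h\ge0$ with $\max h=1$. For each $\epsilon\in(0,\bar g)$ there is such an $h$ with $(\bar g-\epsilon)h\le g\le\bar g$. Hence $\|g\xi_T\|_\infty/\sqrt{2\kappa\ell}\to\bar g$. By Theorem 9 in Section 5, $Z_T$ and $g\xi_T$ are close at scale $\ell^{1/2}$. Now use (3). ∎

**Remark 1.** By (2), $\bar g\sqrt{2\kappa}\le2\Theta^2$, whereas the constant in (1) exceeds $260\,\Theta^2$. Xiao and Wu do not require $K$ to have bounded variation. Without that assumption, Lemma 8 still gives $\mathbb ED_T\le C\Theta^2\sqrt{B\log B/T}$ whenever $B\ell^3\le T$.

## 3. Asymptotic distributions

In this section we assume that
$$
B\to\infty,\qquad B(\log B)^3=o(T),\qquad \Theta(m)=o(1/\log m). \tag{5}
$$
The conditions for (1) imply (5). A logarithmic dependence condition of this form was used by Lin and Liu (2009) for the periodogram. For large $T$, let $v_T$ be the unique positive solution of
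$$
\frac{\rho B}{\pi}\int_0^\pi\exp\Big\{-v_T\frac{\bar g^2}{g(\theta)^2}\Big\}d\theta=1, \tag{6}
$$
where the integrand is zero at the zeros of $g$.

**Theorem 3.** *Under (5), $v_T\sim\log B$ and*
$$
\frac{T\,\lambda(\hat\Sigma_{T,B}-\mathbb E\hat\Sigma_{T,B})^2}{2\kappa\bar g^2B}-v_T\Rightarrow\mathcal G. \tag{7}
$$
*If $b_T=o(\sqrt{B/(T\log B)})$, then $\mathbb E\hat\Sigma_{T,B}$ may be replaced by $\Sigma_T$.*

*Proof.* Let $t=|\theta-\theta'|$. Splitting the Fourier series at lag $t^{-1/2}$ and using (2) gives
$$|g(\theta)-g(\theta')|\le Ct^{1/2}+C\Theta(t^{-1/2})=o(1/\log(1/t)).$$
So Lemma 10 applies to $h=g/\bar g$. It gives $v_T\sim\ell$ and $\|g\xi_T\|_\infty^2/(2\kappa\bar g^2)-v_T\Rightarrow\mathcal G$.

By Theorem 9, $Z_T$ and $g\xi_T$ are close at scale $\ell^{-1/2}$. Moving a level of order $\ell^{1/2}$ by $c\ell^{-1/2}$ moves its square by $O(c)$. Letting $c\to0$ shows that $Z_T$ obeys the same limit law. Now (3) gives (7), since $\ell n^{-2}\to0$. The last claim follows from the triangle inequality. ∎

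**Remark 2.** For uncorrelated data and the banded estimate, (7) reads
$$\frac{TD_T^2}{4\gamma_0^2B}-\log\frac B{\sqrt3}\Rightarrow\mathcal G.$$
The grid maximum of Liu and Wu (2010) has the centering $\log B-\frac12\log(\pi\log B)$ instead. If $g$ has a unique maximizer $\theta_0$ in $[0,\pi]$, which is interior and has $g''(\theta_0)<0$, then Laplace's method gives
$$
v_T=\log(\rho B)-\tfrac12\log\big(\pi|g''(\theta_0)|\,\bar g^{-1}\log B\big)+o(1).
$$

The norming in (7) can be estimated with no knowledge of the shape of $g$.

**Corollary 4.** *Assume (5) and $|1-K(x)|\le C|x|$. Define $\hat v_T$ by (6), with $|\hat g|$ and $\|\hat g\|_\infty$ in place of $g$ and $\bar g$. Then for every $x$,*
$$
P\Big[D_T\le\|\hat g\|_\infty\sqrt{2\kappa B(\hat v_T+x)/T}\Big]\to\exp(-e^{-x}).
$$
*Under the bias condition of Theorem 3, the same holds for $\lambda(\hat\Sigma_{T,B}-\Sigma_T)$.*

*Proof.* Splitting at lag $B^{1/2}$ gives $\|\mathbb E\hat g-g\|_\infty\le CB^{-1/2}+C\Theta(B^{1/2})=o(1/\ell)$. Also $\|\hat g-\mathbb E\hat g\|_\infty=O_P(\sqrt{\ell/n})=o_P(1/\ell)$. Thus $\|\hat g\|_\infty/\bar g=1+o_P(1/\ell)$. The last assertion of Lemma 10 and monotonicity in $v$ give $\hat v_T-v_T=o_P(1)$. Apply Theorem 3. ∎

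At the rate-optimal bandwidth the bias is not negligible. The next theorem covers that case. It also describes the distribution of the largest eigenvalue. Let
$$
G_T(\theta)=n^{-1/2}g(\theta)\xi_T(\theta)=\frac{2g(\theta)}{\sqrt T}\sum_{k=1}^Ba_k\zeta_k\cos k\theta .
$$

**Theorem 5.** *Assume (5) and $\min g>0$. Then*
$$
\sup_x\big|P[\lambda_{\max}(\hat\Sigma_{T,B})\le x]-P[\max(\mathbb E\hat g+G_T)\le x]\big|\to0.
$$
*If in addition*
$$
\sum_k\min(1,k^2/T^2)|\gamma_k|=o\big(\sqrt{B/(T\log B)}\big), \tag{8}
$$
*then*
$$
\sup_x\big|P[\lambda(\hat\Sigma_{T,B}-\Sigma_T)\le x]-P[\|\mathbb E\hat g-g+G_T\|_\infty\le x]\big|\to0 .
$$

*Proof.* Apply Lemma 1 with $h_1=\hat g-\mathbb E\hat g$, and with $h_2=\mathbb E\hat g$ or $h_2=\mathbb E\hat g-g$. The two statistics then differ from $\max\hat g$ and $\|\hat g-g\|_\infty$ by $o_P((n\ell)^{-1/2})$. The events $\{\max\hat g\le x\}$ and $\{\|\hat g-g\|_\infty\le x\}$ have the form $\{Z_T\in\mathcal H\}$. By Theorem 9 it is enough to show that
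$$
\sup_{\mathcal H}P(g\xi_T\in\mathcal H^e\setminus\mathcal H)\le Ce\sqrt\ell+o(1). \tag{9}
$$

Dividing by $g$ reduces (9) to the case $g=1$. Round $\theta$ to the nearest point $\pi j/B^2$. Since $\|\xi_T\|_\infty=O_P(\sqrt\ell)$, Bernstein's inequality shows that this changes $\xi_T$ by $o_P(1/\ell)$. A band then becomes a rectangle in dimension $B^2+1$.

Nazarov's inequality [Chernozhukov, Chetverikov and Kato (2017), Lemma A.1] states that
$$P(V\le y+e\mathbf 1)-P(V\le y)\le Ce\sqrt{\log d}$$
for a centered Gaussian vector $V\in\mathbb R^d$ whose variances are bounded below. Apply it to the values of $\pm\xi_T$ on the grid. Their variances are bounded below by (21) in Section 6, and (9) follows. ∎

**Remark 3.** If $\sum_{k\ge m}|\gamma_k|=O(m^{-\alpha})$, the left side of (8) is $O(T^{-\min(\alpha,1)})$. So (8) holds for every $\alpha>0$ at the bandwidth $B\asymp(T/\log T)^{1/(2\alpha+1)}$ of Xiao and Wu, and at all larger ones.

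The exponent $3$ in (5) cannot be lowered, even for Gaussian white noise.

**Proposition 6.** *Let the $X_t$ be i.i.d. standard normal, $K(x)=(1-|x|)_+$, and $B=\lfloor T/(\log T)^a\rfloor$ with $2\le a<3$. Then the left side of (7) is not tight.*

The proof is at the end of Section 6.

## 4. Moment inequalities

We begin with three standard facts. First, martingale differences satisfy $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$ for $p\ge2$ [Rio (2009)]. Revealing the innovations one at a time gives
$$
\|\mathbb E_0F\|_p^2\le(p-1)\sum_i\|\Delta_iF\|_p^2 . \tag{10}
$$

Second, by Bernstein's inequality, every cosine polynomial $h$ of order at most $2B$ satisfies
$$
\|h\|_\infty\le2\max_{\theta\in\Omega}|h(\theta)|,\qquad \Omega=\{\pi j/(8B):0\le j\le8B\}. \tag{11}
$$

Third, suppose that $O(B)$ variables $V_k$ satisfy $\mathbb Ee^{sV_k}\le e^{Cs^2\sigma^2}$ for $|s|\le c/b$. Chernoff's bound and a union bound give
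$$
\big\|\max_k|V_k|\big\|_2\le C(\sigma\sqrt\ell+b\ell). \tag{12}
$$
The hypothesis holds for $\mathbb E_0\nu^\top M\nu$, with $\nu$ a standard Gaussian vector, if $|M|_F\le\sigma$ and $\lambda(M)\le b$. It also holds for $\sum_jc_j(E_j-1)$, with i.i.d. standard exponential $E_j$, if $|c|_2\le\sigma$ and $|c|_\infty\le b$.

The next lemma yields a Gaussian-type bound for a maximum from second moments alone. Its proof adapts the semigroup argument of Otto and Villani (2000) to a partition of unity.

**Lemma 7.** *Let $F_1,\dots,F_d$ be square integrable functions of the innovations, and let $v=\mathbb E\max_k\sum_i(\Delta_iF_k)^2$. Then*
$$\mathbb E\max_k\mathbb E_0F_k\le\sqrt{2v\log d}.$$

*Proof.* By conditioning, Jensen's inequality and martingale convergence, we may assume that there are finitely many innovations. Let $\mathbb E^{(i)}$ integrate out $\varepsilon_i$. The semigroup $P_s=\prod_i(e^{-s}\mathrm{Id}+(1-e^{-s})\mathbb E^{(i)})$ has Dirichlet form
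$$\mathcal E(F,h)=\tfrac12\sum_i\mathbb E(\Delta_iF\,\Delta_ih).$$

Fix $0<\epsilon<1/d$. Let $k^*$ be the first maximizer of $\mathbb E_0F_k$, and put $h_k=\epsilon+(1-d\epsilon)\mathbf 1_{k^*=k}$ and $h_{k,s}=P_sh_k$. Then $\epsilon\le h_{k,s}\le1$ and $\sum_kh_{k,s}=1$. With $\operatorname{Ent}h=\mathbb Eh\log h-\mathbb Eh\log\mathbb Eh$, define
$$
H(s)=\sum_k\operatorname{Ent}h_{k,s},\qquad I(s)=-H'(s)=\sum_k\mathcal E(h_{k,s},\log h_{k,s}).
$$
Since $h_k\log h_k\le0$, we have $H(0)\le\log d$. For a single innovation, Jensen's inequality gives $\operatorname{Ent}h\le\operatorname{Cov}(h,\log h)$. Entropy is subadditive over independent coordinates [Boucheron, Lugosi and Massart (2013), Chapter 4], so $H\le I$. Hence
$$\int_0^\infty\sqrt{I}\,ds\le\int_{\{H>0\}}\frac{-H'}{\sqrt H}\,ds\le2\sqrt{\log d}.$$

For $a,b>0$ we have $(a-b)^2\le\frac12(a+b)(a-b)(\log a-\log b)$. The Cauchy–Schwarz inequality and the symmetry between $\varepsilon_i$ and $\varepsilon_i'$ therefore give
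$$
\sum_k\mathcal E(F_k,h_{k,s})\le\Big[\frac12\mathbb E\sum_kh_{k,s}\sum_i(\Delta_iF_k)^2\Big]^{1/2}\sqrt{I(s)}\le\sqrt{vI(s)/2}.
$$
The integral of the left side over $s\ge0$ is $\sum_k\operatorname{Cov}(F_k,h_k)=(1-d\epsilon)\mathbb E\max_k\mathbb E_0F_k$. Let $\epsilon\to0$. ∎

Let $A_\theta=[a_{s-t}\cos((s-t)\theta)]_{1\le s,t\le T}$. For a random vector $U=(U_1,\dots,U_T)^\top$ put
$$Z_U(\theta)=(TB)^{-1/2}\,\mathbb E_0U^\top A_\theta U,$$
so that $Z_T=Z_X$. Also let $y_t(\theta)=B^{-1/2}(A_\theta X)_t$.

**Lemma 8.** *Let $2\le B\le T$, and let $a_k=a_{-k}\in[-1,1]$ be arbitrary weights vanishing for $|k|>B$. With an absolute constant $C$,*
$$
\big\|\,\|y_t\|_\infty\big\|_4\le C\Theta\sqrt\ell,\qquad \mathbb E\|Z_X\|_\infty\le C\Theta^2\big(\sqrt\ell+\ell n^{-1/6}\big).
$$

*Proof.* Assume $\Theta=1$. By (11), all maxima over $\theta$ may be taken over $\Omega$. The indices $s,t$ run over $[1,T]$. With $0/0=0$, define
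$$
q_t=\sum_i\frac{(\Delta_iX_t)^2}{\delta(t-i)},\qquad S_i=\sum_t|\Delta_iX_t|,\qquad e_{i,t}=B^{-1/2}\sum_{|s-t|\le B}|\Delta_iX_s| .
$$
Minkowski's inequality gives
$$\mathbb E|q|_2^2\le T,\qquad \sum_i\mathbb ES_i^4\le T,\qquad \sum_i\|e_{i,t}\|_4^2\le3.$$
For any vector $u$, random or not, the Cauchy–Schwarz inequality gives
$$
\sum_i\Big(\sum_t|u_t|\,|\Delta_iX_t|\Big)^2\le\sum_tu_t^2q_t\le|q|_2|u|_4^2. \tag{13}
$$

Let $y_t^*=\max_\theta|y_t(\theta)|$. Both $|\Delta_iy_t(\theta)|$ and $|\Delta_iy_t^*|$ are at most $e_{i,t}$. Lemma 7 gives $\mathbb Ey_t^*\le\tau:=\sqrt{6\log(2|\Omega|)}$. Then (10) gives
$$
\|y_t(\theta)\|_4\le3,\qquad \|(y_t^*-\tau)_+\|_4\le3. \tag{14}
$$
This proves the first assertion.

Next we bound $\max_\theta|y(\theta)|_4$. Put
$$\bar y_t=\min(|y_t(\theta)|,\tau),\qquad H_\theta=\sum_t\bar y_t^4,\qquad x=1+T^{-1}\mathbb E\max_\theta H_\theta<\infty.$$
Since $|\Delta_i\bar y_t|\le\min(e_{i,t},\tau)$, we have $|\Delta_i(\bar y_t^4)|\le16\bar y_t^3e_{i,t}+16\tau^2e_{i,t}^2$. Also $\sum_te_{i,t}^2\le3S_i^2$. Therefore
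$$
|\Delta_iH_\theta|\le16\sum_su_s|\Delta_iX_s|+48\tau^2S_i^2,\qquad u_s=B^{-1/2}\sum_{|t-s|\le B}\bar y_t^3 .
$$
Young's inequality gives $|u|_4\le3B^{1/2}\tau^2H_\theta^{1/4}$. By (13),
$$
\mathbb E\max_\theta\sum_i(\Delta_iH_\theta)^2\le C\tau^4\Big[B\,\mathbb E\big(|q|_2\max_\theta H_\theta^{1/2}\big)+T\Big]\le C\tau^4BTx^{1/2}.
$$
By (14), $\mathbb EH_\theta\le81T$. Lemma 7 thus gives $x\le82+C(\ell^3/n)^{1/2}x^{1/4}$, so
$$x\le C[1+(\ell^3/n)^{2/3}].$$
By (14) again, $\mathbb E\max_\theta|y(\theta)|_4^4\le CTx$.

Finally, let $Q_\theta=X^\top A_\theta X$. Then
$$\Delta_iQ_\theta=2\sqrt B\sum_ty_t(\theta)\Delta_iX_t-(\Delta_iX)^\top A_\theta\Delta_iX,$$
and the last term is at most $S_i^2$ in absolute value. By (13), $\mathbb E\max_\theta\sum_i(\Delta_iQ_\theta)^2\le CBTx^{1/2}$. Lemma 7, applied to $\pm Q_\theta$, gives $\mathbb E\|Z_X\|_\infty\le C\sqrt\ell\,x^{1/4}$. ∎

## 5. Gaussian approximation for quadratic forms

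**Theorem 9.** *Let $B\to\infty$. The processes $Z_T$ and $g\xi_T$ are close at scale $\ell^{1/2}$ under (4), and at scale $\ell^{-1/2}$ under (5).*

The usual $m$-dependent approximation keeps the $m$ most recent innovations. We keep the $m$ most influential ones. As in Stechkin's lemma on best $m$-term approximation, the error in each observation is then $O(m^{-1/2})$ with no decay assumption.

We then pass to Gaussian data by Slepian–Stein interpolation with a smoothed maximum, in the manner of Röllin (2013) and Chernozhukov, Chetverikov and Kato (2013). Removing a few lags first makes the quadratic form locally linear, so this step needs no extra moments. The last step is a strong approximation in the frequency domain.

Let $W(\omega)=\sum_ka_ke^{\mathrm ik\omega}$ and
$$w_\theta(\omega)=\sum_ka_k\cos k\theta\cos k\omega=\tfrac12[W(\theta-\omega)+W(\theta+\omega)].$$
Both $K(x)$ and $xK(x)$ have bounded variation, so summation by parts gives
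$$
\begin{aligned}
|W(\omega)|+|W'(\omega)|/B&\le C\min(B,1/|\omega|), &&|\omega|\le\pi,\\
|w_\theta(\omega)|+|w_\theta'(\omega)|/B&\le C\min(B,1/|\theta-\omega|), &&\theta,\omega\in[0,\pi].
\end{aligned} \tag{15}
$$

*Proof of Theorem 9.* Both conditions imply $n/\ell\to\infty$, so we may assume $T>2B$. Put
$$
\eta=B^{-1/100}+\Theta(B^{1/100}),\qquad r_T=\eta(\sqrt\ell+\ell n^{-1/6})+\frac{\ell+\sqrt\ell\log n}{\sqrt n}+\frac1\ell .
$$
Then $r_T=o(\ell^{1/2})$ under (4), and $r_T=o(\ell^{-1/2})$ under (5). We show that each of four replacements preserves closeness at any scale $e_T$ with $r_T=o(e_T)$.

*Step 1: finitely many innovations.* Let $m=\lfloor B^{1/24}\rfloor$, and let $J$ consist of $m$ lags $j\ge0$ with the largest values of $\delta(j)$. Put
$$\tilde X_t=\mathbb E(X_t\mid\varepsilon_{t-j},\,j\in J),\qquad R_t=X_t-\tilde X_t.$$
For $j\notin J$ we have $\delta(j)\le\Theta/m$. Revealing the remaining innovations one at a time gives
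$$\|R_t\|_4^2\le3\sum_{j\notin J}\delta(j)^2\le3\Theta^2/m.$$
The dependence measures of $\tilde X$ are at most $\delta(j)$. Those of $R$ are at most $2\min(\delta(j),\|R_0\|_4)$. Splitting at $j=B^{1/100}$ shows that their sum is at most $C\eta$.

The processes $U^\pm=\eta^{-1/2}R\pm\eta^{1/2}(X+\tilde X)$ therefore have dependence measures summing to at most $C\eta^{1/2}$. Moreover $Z_X-Z_{\tilde X}=(Z_{U^+}-Z_{U^-})/4$. Lemma 8 gives $\mathbb E\|Z_X-Z_{\tilde X}\|_\infty\le Cr_T$. If $\tilde g$ is the function (2) for $\tilde X$, then (2) also gives $\|g-\tilde g\|_\infty\le C\eta$.

*Step 2: Gaussian data.* Note that $\mathcal P_0\tilde X_j=0$ for $j\notin J$. Choose vectors $\alpha_j\in\mathbb R^m$, $j\in J$, with the same Gram matrix as the variables $\mathcal P_0\tilde X_j$. Then $|\alpha_j|_2\le\delta(j)$. Let $\nu_t$ be i.i.d. standard Gaussian vectors independent of the innovations, and put
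$$Y_t=\sum_{j\in J}\alpha_j^\top\nu_{t-j}.$$
This process has the covariances of $\tilde X$, and its dependence measures are at most $2\delta(j)$.

Let $\mathcal N_1=J-J$, and let $\mathcal N_k$ be its $k$-fold sumset. Thus $|\mathcal N_k|\le m^{2k}$. The families $(\tilde X_t,Y_t)_{t\in S}$ and $(\tilde X_t,Y_t)_{t\in S'}$ are independent whenever $S-S'$ does not meet $\mathcal N_1$.

For $U=\tilde X$ or $Y$, (10) gives $\|\mathbb E_0\sum_tU_tU_{t+k}\|_2\le C\sqrt T$ uniformly in $k$. Setting $a_k=0$ for $k\in\mathcal N_5$ therefore changes $Z_U$ uniformly by $O_P(m^{10}B^{-1/2})=O_P(B^{-1/12})$. Rounding $\theta$ to the nearest point $\pi j/B^2$ causes a further change of $O_P(\ell/B)$, by Lemma 8 and Bernstein's inequality. Write the result as $z_\theta(U)$. The function $z_\theta$, including its centering, is the same for $\tilde X$ and $Y$.

A band event for $z(x)$, if not trivial, has the form $\max_{k\le d}f_k(x)\le0$. Here $d\le2(B^2+1)$, and each $f_k$ is some $\pm z_\theta$ minus a constant. Let $\beta=\ell\log(2B^2+2)$. Fix a smooth nonincreasing $\phi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and set
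$$
\Phi(x)=\phi\Big(\frac\ell\beta\log\sum_ke^{\beta f_k(x)}\Big).
$$
Then $\mathbf 1\{z(x)\in\mathcal H\}\le\Phi(x)\le\mathbf 1\{z(x)\in\mathcal H^{2/\ell}\}$. As a function of $(f_1,\dots,f_d)$, it has third partial derivatives whose absolute values sum to at most $C(\ell^3+\ell^2\beta+\ell\beta^2)\le C\ell^5$.

Let $V=\tilde X\sin u+Y\cos u$ and $\dot V=\tilde X\cos u-Y\sin u$. Then $\mathbb E\dot V_rV_s=0$ for all $r,s$, and
$$
\mathbb E\Phi(\tilde X)-\mathbb E\Phi(Y)=\int_0^{\pi/2}\sum_{r=1}^T\mathbb E[\dot V_r\,\partial_r\Phi(V)]\,du. \tag{16}
$$
Fix $r$. Put $N_k=(r+\mathcal N_k)\cap[1,T]$, and let $V^{[k]}$ be $V$ with the coordinates in $N_k$ set to zero.

For $s\in N_2$, the derivative $\partial_sz_\theta$ involves no coordinate in $N_3$, because the lags in $\mathcal N_5$ were removed. So each $f_k$ is affine in the coordinates in $N_2$ jointly. Moreover, the family $p_s=\max_\theta|\partial_sz_\theta(V)|$, $s\in N_2$, is independent of $(V_t,\dot V_t)_{t\in N_2}$. Lemma 8, applied to $V$, gives $\|p_s\|_4\le C\sqrt{\ell/T}$. Taylor's formula yields
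$$
\Big|\partial_r\Phi(V)-\partial_r\Phi(V^{[1]})-\sum_{s\in N_1}V_s\,\partial_r\partial_s\Phi(V^{[2]})\Big|\le C\ell^5\sum_{s\in N_1}\sum_{t\in N_2}|V_sV_t|\,p_rp_sp_t .
$$
Now $\dot V_r$ is independent of $V^{[1]}$, and $(\dot V_r,V_s)$ is independent of $V^{[2]}$ for $s\in N_1$. After multiplication by $\dot V_r$, both subtracted terms have mean zero. Hence (16) is at most
$$CTm^6\ell^5(\ell/T)^{3/2}\le C\ell^{13/2}T^{-1/4}\to0$$
in absolute value, uniformly over bands. We may therefore replace $Z_{\tilde X}$ by $Z_Y$. From now on the weights $a_k$ are the original ones.

*Step 3: circulant approximation.* Define $Y^c_t$ like $Y_t$, with the index of $\nu_{t-j}$ reduced modulo $T$ to $\{1,\dots,T\}$. Write $Y=M\nu$ and $Y^c=M^c\nu$ for one standard Gaussian vector $\nu$. Lag $j$ contributes a matrix of norm $|\alpha_j|_2$ to each of $M$ and $M^c$, so both have norm at most $\Theta$.

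Split $M-M^c=M_1+M_2$ according to whether $j\le B$ or $j>B$. Only the first $B$ rows of $M_1$ can be nonzero, $\lambda(M_1)\le2\Theta$, and $\lambda(M_2)\le2\eta$. The rows of $A_\theta$ have Euclidean norm at most $\sqrt{3B}$, and $\lambda(A_\theta)\le3B$. Thus $(M-M^c)^\top A_\theta(M+M^c)$ has Frobenius norm at most $C(B+\eta\sqrt{TB})$ and operator norm at most $CB$.

Let $A^c_\theta$ be the circulant matrix obtained by wrapping the band of $A_\theta$ around. Then $|A_\theta^c-A_\theta|_F\le2B$. Put $Z^c(\theta)=(TB)^{-1/2}\mathbb E_0Y^{c\top}A^c_\theta Y^c$. By (11) and (12),
$$
\|Z_Y-Z^c\|_\infty=O_P(\eta\sqrt\ell+\ell/\sqrt n). \tag{17}
$$

Let $\omega_j=2\pi j/T$. The eigenvalues of $A^c_\theta$ are $w_\theta(\omega_j)$. For $0<j<T/2$, the periodogram ordinates of $Y^c$ can be written as $\tilde g(\omega_j)E_j$ with i.i.d. standard exponential $E_j$. The frequencies $0$ and $\pi$ contribute $O_P(n^{-1/2})$ to $Z^c$, uniformly in $\theta$. Up to this error,
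$$
Z^c(\theta)=\frac2{\sqrt{TB}}\sum_{0<j<T/2}w_\theta(\omega_j)\tilde g(\omega_j)(E_j-1).
$$
Let $\chi(\theta)$ be the same sum without the factors $\tilde g(\omega_j)$. Since $\sum_jw_\theta(\omega_j)^2\le3TB$ and $|w_\theta|\le3B$, (11) and (12) give $\|\chi\|_\infty=O_P(\sqrt\ell)$.

Let $g_*$ be the Fourier sum of $g$ over $|k|\le B^{1/4}$. It is within $C\eta$ of both $g$ and $\tilde g$, and $\|g_*'\|_\infty\le CB^{1/4}$. By (15),
$$|w_\theta(\omega_j)|\,|\tilde g(\omega_j)-g_*(\theta)|\le C\eta|w_\theta(\omega_j)|+CB^{1/4}.$$
The difference $Z^c-g_*\chi$ is a cosine polynomial of order at most $2B$. So (11) and (12) bound it as in (17). It follows that $\|Z^c-g\chi\|_\infty=O_P(r_T)$.

*Step 4: strong approximation.* Cut $\{j:0<j<T/2\}$ into consecutive blocks of length $\lceil n\rceil$, the last possibly shorter. Apply the theorem of Komlós, Major and Tusnády (1976) independently in each block. It couples the $E_j$ with i.i.d. standard normal variables $\varsigma_j$, so that the largest absolute partial sum $S_b$ of $E_j-1-\varsigma_j$ in block $b$ satisfies
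$$P(S_b>C\log n+x)\le Ce^{-cx},\qquad x\ge0.$$

Let $e_b(\theta)=\sum_{j\in b}w_\theta(\omega_j)(E_j-1-\varsigma_j)$. These variables are independent and centered. Summation by parts and (15) give $|e_b(\theta)|\le c_bS_b$. Here $c_b=CB/(1+Bd_b)$, and $d_b$ is the distance from $\theta$ to the frequency interval spanned by the block. Full blocks span intervals of length of order $1/B$, so $\sum_bc_b^2\le CB^2$. By symmetrization, for $|s|\le c/B$,
$$
\mathbb E\exp\Big\{s\sum_be_b(\theta)\Big\}\le\prod_b\mathbb E\cosh(2sc_bS_b)\le\exp(Cs^2B^2\log^2n).
$$
By (11) and (12), replacing $E_j-1$ with $\varsigma_j$ changes $\chi$ uniformly by $O_P(n^{-1/2}(\sqrt\ell\log n+\ell))$.

Add independent standard normal variables at $j=0$ and, if $T$ is even, at $j=T/2$, each with weight $2^{-1/2}$. This costs $O_P(n^{-1/2})$. Write $\sum'$ for the enlarged weighted sum, and let $\zeta_k=2T^{-1/2}\sum_j'\varsigma_j\cos k\omega_j$. By the orthogonality of cosines, $\zeta_1,\dots,\zeta_B$ are i.i.d. standard normal and $\mathbb E\zeta_0^2=2$. Finally,
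$$
\frac2{\sqrt{TB}}\sum\nolimits_j'w_\theta(\omega_j)\varsigma_j=B^{-1/2}\zeta_0+\xi_T(\theta).
$$
Thus $\|g\chi-g\xi_T\|_\infty=O_P(r_T)$, and the proof is complete. ∎

## 6. Maxima of random trigonometric polynomials

The next lemma extends the classical limit law for smooth stationary Gaussian processes to the weighted polynomials that we need. We use Rice's formula, Slepian's inequality and the Borell–TIS inequality [Adler and Taylor (2007)]. The comparison with a cosine process follows Leadbetter, Lindgren and Rootzén (1983).

**Lemma 10.** *Let $h\ge0$ be a function on $[0,\pi]$ with $\max h=1$ and modulus of continuity $o(1/\log(1/t))$. Put*
$$\Lambda_h(v)=\frac{\rho B}\pi\int_0^\pi e^{-v/h(\theta)^2}d\theta,$$
*and let $\Lambda_h(v_T)=1$. As $B\to\infty$, we have $v_T\sim\ell$ and*
$$\|h\xi_T\|_\infty^2/(2\kappa)-v_T\Rightarrow\mathcal G.$$
*Moreover, $\Lambda_{h_T}(v_T+x)\to e^{-x}$ for every $x$ and all measurable $h_T\ge0$ with $\|h_T-h\|_\infty=o(1/\ell)$.*

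*Proof.* As $v\to\infty$, we have $v^{-1}\log\int e^{-v/h^2}\to-1$. The probability measure proportional to $e^{-v/h^2}d\theta$ concentrates on $\{h>1-\epsilon\}$ for each $\epsilon>0$. Hence $v_T\sim\ell$ and $\Lambda_h(v_T+x)\to e^{-x}$. The set $\{h\le1/2\}$ contributes $o(1)$ for both $h$ and $h_T$. Elsewhere the two exponents differ by $o(1)$. This proves the last assertion.

*A stationary process.* Let $\mathbb B$ be a Brownian motion on $[-\pi,\pi]$, and let $\sigma^2=\sum_ka_k^2=\kappa B+O(1)$. The process
$$
\xi^*(\theta)=(2\pi\sigma^2)^{-1/2}\int_{-\pi}^\pi W(\theta-\omega)\,d\mathbb B(\omega)
$$
is stationary, with covariance $r(\theta)=\sigma^{-2}\sum_ka_k^2\cos k\theta$ and $-r''(0)\sim\rho^2B^2$.

Summation by parts gives $|r(\theta)|\le C/(B\theta)$ on $(0,\pi]$. Also, $r(s/B)$ converges locally uniformly to $\kappa^{-1}\int K(x)^2\cos(sx)\,dx$, whose modulus is less than $1$ for $s\ne0$. Hence, for every $\epsilon>0$,
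$$
\limsup_{B\to\infty}\ \max_{\epsilon/B\le\theta\le\pi}|r(\theta)|<1. \tag{18}
$$

Let $p(L,u)=P(\max_{[0,L/B]}|\xi^*|>u)$. By Rice's formula, the expected number of upcrossings of $u$ per unit length is $(2\pi)^{-1}\sqrt{-r''(0)}\,e^{-u^2/2}$. So
$$
p(L,u)\le[1+(1+o(1))\rho L/\pi]\,e^{-u^2/2}. \tag{19}
$$
We claim that, uniformly for $L\asymp\ell^8$ and $u\ge\sqrt\ell$,
$$
p(L,u)\sim(\rho L/\pi)\,e^{-u^2/2}. \tag{20}
$$

Fix a small $\epsilon>0$ and put $\rho'=(1-\epsilon)\rho$. For large $B$, Taylor's formula gives $r(s/B)\le\cos(\rho's)$ for $|s|\le\epsilon$. The Gaussian process with covariance $\cos(\rho's)$ is $R\cos(\rho's-\psi)$, where $P(R>u)=e^{-u^2/2}$ and the phase $\psi$ is uniform and independent of $R$. By Slepian's inequality, each of $\xi^*$ and $-\xi^*$ exceeds $u$ on a given interval of length $\epsilon/B$ with probability at least $(2\pi)^{-1}\rho'\epsilon\,e^{-u^2/2}$.

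Place $\lfloor L/(\epsilon+\epsilon^2)\rfloor$ such intervals in $[0,L/B]$, with gaps $\epsilon^2/B$. There is one event for each interval and sign. If two distinct events occur, the corresponding field $\pm\xi^*(\theta)\pm\xi^*(\theta')$ exceeds $2u$. Its expected maximum is bounded. Its variance is at most $4-c_\epsilon$: this follows from (18) for different intervals, and from $r(s/B)\ge1-s^2/2$ for opposite signs on one interval. The Borell–TIS inequality bounds the probability by $e^{-(1+c_\epsilon')u^2/2}$. There are $O_\epsilon(L^2)$ pairs, and $Le^{-c'_\epsilon\ell/2}\to0$. Bonferroni's inequality, followed by $\epsilon\to0$, proves (20).

We also record the bound used in Theorem 5. Since $r\ge0$ on $[-1/B,1/B]$, (18) gives, for large $B$ and all $\theta$,
$$
\operatorname{Var}\xi_T(\theta)=B^{-1}\big[\sigma^2(1+r(2\theta))-2\big]\ge c . \tag{21}
$$

*Reduction to independent cells.* Let $e$ be a smooth centered Gaussian process on a union of $d\ge2$ intervals $I$ of length $1/B$. Suppose that $e$ and $e'/B$ have standard deviations at most $s$. Then $\max_I|e|\le\int_I(B|e|+|e'|)$, whose $\mathcal L^q$ norm is at most $Cs\sqrt q$. Taking $q=2+\log d$ gives
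$$
\sup|e|=O_P(s\sqrt{\log d}). \tag{22}
$$

Divide $[0,\pi]$ into $N=\lfloor B/\ell^8\rfloor$ equal cells $I_i$. Let the core $I_i'$ be $I_i$ with a length $\ell^4/B$ removed at each end. Define $\xi_i^*$ like $\xi^*$, but use a fresh independent Brownian motion outside $I_i$. The $\xi_i^*$ are independent copies of $\xi^*$.

Realize $\zeta_k$ as $\sqrt{2/\pi}\int_0^\pi\cos k\omega\,d\mathbb B(\omega)$. Then
$$
B^{-1/2}\zeta_0+\xi_T(\theta)=(2\pi B)^{-1/2}\int_0^\pi[W(\theta-\omega)+W(\theta+\omega)]\,d\mathbb B(\omega).
$$
By (15), the bound (22) applies with $s=C\ell^{-2}$ to $\kappa^{-1/2}\xi_T-\xi^*$ on $[\ell^4/B,\pi-\ell^4/B]$. It applies in the same way to the process that equals $\xi^*-\xi_i^*$ on each core $I_i'$. Both differences are thus uniformly $O_P(\ell^{-3/2})$. By (22) again, $\xi_T$ is $O_P(\sqrt{\log\ell})$ on the two outer intervals and $O_P(\sqrt\ell)$ on $[0,\pi]$.

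Replace $h$ on $I_i$ by $h_i=\max_{I_i}h$. This changes $h$ by $o(1/\ell)$, and hence changes $\|h\xi_T\|_\infty$ by $o_P(\ell^{-1/2})$. Put $u=\sqrt{2(v_T+x)}$. By the first paragraph of the proof,
$$\sum_i\frac{\rho B|I_i|}\pi\,e^{-u^2/(2h_i^2)}\to e^{-x},$$
and the terms tend to zero uniformly. Independence and (20) give
$$
P\Big(\max_ih_i\max_{I_i'}|\xi_i^*|\le u\Big)\to\exp(-e^{-x}).
$$
By (19), the probability that $h_i|\xi^*|>u$ somewhere on some $I_i\setminus I_i'$ is $O(\ell^{-4})$. These statements hold for every $x$, and all approximation errors are $o_P(1/u)$. The lemma follows. ∎

*Proof of Proposition 6.* Here $n\asymp\ell^a$ and $v_T=\ell+\log\rho$. Put $t=\ell/\sqrt n$, so that $t=O(1)$ and $t\sqrt\ell\asymp\ell^{(3-a)/2}$. Use the circulant form $Z^c$ of Step 3 with $Y^c=X$. We first show that skewness raises its maximum by a multiple of $t$.

Let $\theta_i$ be the midpoint of $I_i$, with the cells taken disjoint. Define the independent variables
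$$
\chi_i=\sum_{0<j<T/2,\ \omega_j\in I_i}c_{ij}(E_j-1),\qquad c_{ij}=\frac{2w_{\theta_i}(\omega_j)}{\sqrt{\kappa TB}}.
$$
By (15), $\kappa^{-1/2}Z^c(\theta_i)-\chi_i$ is a centered Gaussian quadratic form of variance $O(\ell^{-8})$, independent of $\chi_i$. By (12), it is $O_P(\ell^{-3})$ uniformly in $i$. Since
$$\operatorname{Var}Z^c(\theta_i)=B^{-1}\sigma^2(1+r(2\theta_i))=\kappa+O(\ell^{-8}),$$
we have $\sum_jc_{ij}^2=1+O(\ell^{-8})$.

The Fejér kernel $W$ is nonnegative, so $0\le c_{ij}\le Cn^{-1/2}$ and $\sum_jc_{ij}\le C\sqrt n$. By the Cauchy–Schwarz inequality, $\mu_i=\sum_jc_{ij}^3$ lies between $c_0n^{-1/2}$ and $Cn^{-1/2}$ for some $c_0>0$. For $0\le s\le2\sqrt\ell$, the function $\psi_i(s)=\log\mathbb Ee^{s\chi_i}$ therefore satisfies
$$\psi_i(s)=s^2/2+\mu_is^3/3+O(1),\qquad \psi_i'(s)=s+O(1).$$

Let $c_1=c_0/10$ and $u=\sqrt{2\ell}+c_1t$, and solve $\psi_i'(s)=u$. Then $\sqrt\ell\le s\le2\sqrt\ell$, and
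$$su-\psi_i(s)\le u^2/2-\mu_is^3/3+O(1)\le\ell-c_1t\sqrt\ell+O(1).$$
Under the law tilted by $e^{s\chi_i}$, the sum $\chi_i$ has mean $u$, variance $1+o(1)$ and Lyapunov ratio $O(n^{-1/2})=o(1/s)$. By the Berry–Esseen theorem, it lies in $(u,u+1/s]$ with tilted probability at least $c/s$. Thus
$$N\min_iP(\chi_i>u)\ge c\,\ell^{-17/2}e^{c_1t\sqrt\ell}\to\infty.$$
Let $\hat\theta$ be the first $\theta_i$ that maximizes $Z^c(\theta_i)$. By independence, $\kappa^{-1/2}Z^c(\hat\theta)\ge u-o_P(t)$.

It remains to remove the wrapping. Put $e=Z_T(\hat\theta)-Z^c(\hat\theta)$. Since $|A_\theta^c-A_\theta|_F\le2B$, (12) gives $\|e\|_2\le Ct$. Cyclic shifts of the sample preserve its law, and they leave $Z^c$ and $\hat\theta$ unchanged. The average of $\hat\gamma_k$ over these shifts is $1-|k|/T$ times the circular sample autocovariance. Hence $\mathbb Ee=-n^{-1}\mathbb EZ^\dagger(\hat\theta)$, where $Z^\dagger$ is the circulant form with weights $a_k|k|/B$. By (12), $|\mathbb Ee|\le C\sqrt\ell/n=o(t)$.

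Cantelli's inequality now shows that $P(e\ge-\sqrt\kappa\,c_1t/2)$ is bounded away from zero. By (3), the left side of (7) exceeds $ct\sqrt\ell\to\infty$ with probability bounded away from zero. ∎

## 7. Conclusion

Under four moments and weak conditions on dependence, the operator norm error of a tapered covariance matrix estimate behaves like the maximum of a Gaussian cosine polynomial weighted by the spectral density. This replaces the bound (1) by an exact constant and a limit law, and it gives confidence balls that can be computed from the data.

Two questions remain open. We do not know whether the logarithmic decay in (5) can be dropped after a change of centering. We also have not found the limit law for bandwidths between $T/(\log T)^3$ and $T/\log T$, where Proposition 6 shows that the skewness of the periodogram matters.
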